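# The Query Complexity of Sampling under Fractional Poincaré Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth density satisfying a Poincaré inequality can be sampled with polynomially many queries. Fractional Poincaré inequalities of order $\alpha<2$ have been proposed as the analogous assumption for heavy-tailed targets, because they make the stable proximal sampler converge at a dimension-free geometric rate. However, this sampler calls a *restricted $\alpha$-stable oracle*, whose efficient implementation has remained open. We show that this oracle requires $2^{\Omega(d)}$ queries in dimension $d$, even for exponentially small step sizes. We then determine the complexity of the sampling problem itself in terms of the condition number $\kappa$. For fixed accuracy and warmness, it is polynomial when $(2-\alpha)\kappa$ is below a constant. Above a second constant it is exponential in $d$, and it grows as $((2-\alpha)\kappa)^{(1+o(1))d/\alpha}$, up to a factor polynomial in $\kappa$. For accuracy $\delta$ and an $M$-warm start, we locate the transition at $(2-\alpha)\kappa M\approx\delta$, up to a factor $\log d$.

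## 1 Introduction

**Setup.** Consider a density $\pi\propto e^{-V}$ on $\mathbb R^d$, where $V$ is $L$-smooth, *i.e.*, $\nabla V$ is $L$-Lipschitz. We want to sample from $\pi$ with few evaluations of $V$ and $\nabla V$. Let $\nu$ be the Lévy measure of the rotationally invariant $\alpha$-stable process $(L^\alpha_t)_{t\ge0}$, with $\alpha\in(0,2)$. The target satisfies a *fractional Poincaré inequality* (FPI) with constant $C$ if

$$
\operatorname{Var}_\pi(f)\le C\,\mathcal E_\pi(f),\qquad \mathcal E_\pi(f):=\iint (f(x+z)-f(x))^2\,\nu(\mathrm dz)\,\pi(\mathrm dx),\tag{1}
$$

for all $f\in\mathcal C_b^\infty(\mathbb R^d)$. The associated scale-invariant *condition number* is $\kappa:=CL^{\alpha/2}$.

Unlike the classical Poincaré inequality, (1) allows polynomial tails (Wang and Wang, 2015). The classical inequality is its limiting case, since $\mathcal E_\pi(f)\to2\int\|\nabla f\|^2\mathrm d\pi$ as $\alpha\to2$ (He et al., 2024; Dupuis et al., 2025). We ask whether (1) also makes sampling tractable.

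**Related works.** Under a Poincaré inequality, Langevin Monte Carlo has polynomial complexity (Chewi et al., 2022). So does the proximal sampler (Lee et al., 2021; Chen et al., 2022), which alternately adds Gaussian noise and samples from the resulting posterior. For noise variance below $1/L$, this posterior is strongly log-concave and hence easy to sample.

He et al. (2024) proved that the Gaussian proximal sampler converges only polynomially fast on Cauchy-type targets, and they replaced its noise by $L^\alpha_\eta$. If $k_\eta$ is the density of $L^\alpha_\eta$, the posterior step becomes the *restricted $\alpha$-stable oracle*

$$
\mathrm O_\eta(\mathrm dx\mid y)\propto\pi(x)\,k_\eta(y-x)\,\mathrm dx.\tag{2}
$$

Under (1), each iteration contracts the $\chi^2$-divergence by a factor $e^{-\eta/(C+\eta)}$. For $\alpha=1$, these authors implemented (2) by rejection sampling, with a cost bound that is exponential in a power of $\|y\|$. They left the other values of $\alpha$ for future work. Their lower bounds count iterations of specific samplers, so they leave open whether a better implementation, or another algorithm, is efficient under (1).

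Exponential lower bounds are known for general smooth targets (Ge et al., 2018). In particular, He and Zhang (2025) characterized the complexity under a second moment bound by hiding one bump in the density. These works do not impose a functional inequality. To our knowledge, the query complexity under (1) was unknown.

| Paper | Assumptions | Queries |
|---|---|---|
| Chen et al. (2022) | Poincaré ($\alpha=2$) | $\widetilde O(\kappa d\log(M/\delta))$ |
| He et al. (2024) | FPI | $O((1+C/\eta)\log(M/\delta))$ calls to (2) |
| **Ours** (Theorem 7) | FPI, one call to (2) | $\ge2^{d-4}$ |
| **Ours** (Corollary 9) | FPI, $(2-\alpha)\kappa\gg1$, fixed $M,\delta$ | $\kappa^{O(1)}((2-\alpha)\kappa)^{(1+o(1))d/\alpha}$ |
| **Ours** (Theorem 8) | FPI, $(2-\alpha)\kappa M\ll\delta$ | $\kappa^2\operatorname{poly}(d,\log(\kappa M/\delta))$ |
| **Ours** (Theorem 10) | FPI, $(2-\alpha)\kappa M\gg\delta\log d$ | $\ge e^{d/9}$ |

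*Table 1: Simplified guarantees for total variation error $\delta$ from an $M$-warm start.*

### 1.1 Contributions

- For every $\alpha<2$, we prove that sampling under an FPI needs exponentially many queries in $d$. This holds with a dimension-free condition number and a known Gaussian $5$-warm start. The key fact is that *every* perturbation of a Gaussian that is periodic with respect to a suitable lattice satisfies a dimension-free FPI.
- We answer the implementation question of He et al. (2024) in the negative, for every $\alpha\in(0,2)$ and every input $y$.
- We give an algorithm that matches the exponent of our lower bound. It caps the variance of the stable noise, and it has polynomial complexity when $(2-\alpha)\kappa M\le\delta/100$.
- We show that the joint dependence of this condition on $\alpha,\kappa,M,\delta$ is optimal up to a factor $\log d$, on targets with tails $\|x\|^{-d-\alpha}$.

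**Organization of the paper.** Section 2 fixes the model and recalls the results that we use. Section 3 contains the lower bounds for sampling and for the oracle. Section 4 presents the algorithm and its optimality. Proofs omitted from the main text are in the appendix.

**Notations.** We write $\gamma_v$ for the density of $\mathcal N(0,vI_d)$ and set $\gamma:=\gamma_1$. The vectors $G,G'$ are standard Gaussian and independent of all other variables. We identify densities with measures. The constants $c,K,d_0$, and those hidden in $\lesssim$, are positive and universal. All lower bounds assume $d\ge d_0$.

## 2 Preliminaries

### 2.1 Stable noise as a Gaussian mixture

Let $c_\alpha:=1/\Gamma(1-\alpha/2)$. Since $\Gamma$ takes values in $[0.88,1]$ on $[1,2]$, we have $c_\alpha/(2-\alpha)\in[0.5,0.57]$. Define a measure on $(0,\infty)$ by $\rho(\mathrm dT):=\frac\alpha2\,2^{\alpha/2}c_\alpha T^{-1-\alpha/2}\mathrm dT$. It satisfies

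$$
\rho(\tau,\infty)=c_\alpha(2/\tau)^{\alpha/2},\qquad\int(1-e^{-\lambda T})\,\rho(\mathrm dT)=(2\lambda)^{\alpha/2}.\tag{3}
$$

Let $(S_\eta)_{\eta\ge0}$ be the driftless subordinator with Lévy measure $\rho$. Then $\sqrt{S_\eta}\,G$ has characteristic function $e^{-\eta\|\xi\|^\alpha}$, so it is distributed as $L^\alpha_\eta$. Moreover, $\nu=\int\gamma_T\,\rho(\mathrm dT)$, which gives

$$
\mathcal E_\pi(f)=\int D^\pi_T(f)\,\rho(\mathrm dT),\qquad D^\pi_T(f):=\int\mathbb E\big(f(x+\sqrt T\,G)-f(x)\big)^2\pi(\mathrm dx).\tag{4}
$$

This is the normalization of He et al. (2024).

### 2.2 The query model

The rescaling $x\mapsto\sqrt L\,x$ turns an $L$-smooth target with FPI constant $C$ into a $1$-smooth target with FPI constant $CL^{\alpha/2}$. This motivates the following definition.

**Definition 1 (Query complexity).** Let $\kappa,M\ge1$ and $\delta\in(0,1/2]$. A randomized algorithm receives one point $X_0\sim\mu_0$ and adaptively queries $(V,\nabla V)$. We denote by $Q^\star$ the smallest worst-case number of queries that guarantees an output within total variation distance $\delta$ of $\pi$. The guarantee must hold for every $1$-smooth target with FPI constant $\kappa$ and every $M$-warm start, *i.e.*, every $\mu_0\le M\pi$.

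Our hard instances satisfy (1) for all bounded measurable $f$, so the choice of test functions in (1) plays no role in the lower bounds.

### 2.3 Background on Markov chains and lattices

We use three known results.

**(F1)** (Lovász and Simonovits, 1993). Consider a lazy reversible chain with atomless stationary law $\pi$, and let $s\in(0,1/2)$. Suppose that the stationary flow out of each set $B$ with $s<\pi(B)\le1/2$ is at least $\Phi\cdot(\pi(B)-s)$. Then the total variation error after $N$ steps from an $M$-warm start is at most $Ms+Me^{-N\Phi^2/2}$.

**(F2)** (Dwivedi et al., 2019). Let $U$ be $\frac12$-strongly convex and $\frac32$-smooth. From an $M'$-warm start, the Metropolis-adjusted Langevin algorithm samples $e^{-U}$ to total variation error $\zeta$ with $\operatorname{poly}(d,\log(M'/\zeta))$ queries.

**(F3)** (Conway–Thompson; see Milnor and Husemoller, 1973, Theorem II.9.5). There are self-dual lattices in $\mathbb R^d$ whose shortest nonzero vector has squared norm at least $(1-o(1))d/(2\pi e)$. For $d\ge d_0$, this norm is therefore at least $\sqrt d/5$.

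## 3 Lower Bounds under Fractional Poincaré Inequalities

We first state three lemmas, which are proved in Appendix A. We then construct the hard targets and apply them to sampling and to the oracle.

### 3.1 Variance, smoothing and hiding lemmas

The first lemma is a variational form of the contraction estimates of He et al. (2024) and Chen et al. (2022).

**Lemma 2.** *Let $X\sim\pi$, and let $f,\varphi$ be bounded and measurable.*

*(a) If $\pi$ has FPI constant $C$, then $\operatorname{Var}_\pi(f)\le(1+C/\eta)\,\mathbb E(f(X)-\varphi(X+L^\alpha_\eta))^2$.*

*(b) If $\pi$ has Poincaré constant $C_P$, then $\operatorname{Var}_\pi(f)\le(1+C_P/T)\,D^\pi_T(f)$. If moreover $C_P\ge1$, then $\operatorname{Var}_\pi(f)\le2C_P\,\mathcal E_\pi(f)$ for every $\alpha$.*

The second lemma is the smoothing property of lattices (Micciancio and Regev, 2007) under a Gaussian envelope.

**Lemma 3.** *Let $\Lambda$ be a lattice whose dual satisfies $\sum_{\xi\in\Lambda^*\setminus\{0\}}\exp(-\pi^2\|\xi\|^2)\le\varepsilon$. Let $p\ge0$ be bounded and $\Lambda$-periodic, with mean $P$ over a fundamental domain. Then $\int\gamma p$ lies in $[(1-\varepsilon)P,(1+\varepsilon)P]$. So does $((\gamma p)*\gamma_T)(y)/\gamma_{1+T}(y)$, for all $y$ and all $T\ge1$.*

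The third lemma is the standard indistinguishability argument.

**Lemma 4.** *Let $\theta$ be random. Assume that $V_\theta$ equals a fixed function $V_\varnothing$ outside a closed set $A_\theta$, and that $\mathbb P(x\in A_\theta)\le\varepsilon$ for every $x$. If the input of an algorithm is independent of $\theta$ and it makes $Q$ queries to $V_\theta$, then its output lies in $A_\theta$ with probability at most $(Q+1)\varepsilon$.*

### 3.2 Hardness of sampling

Let $\Lambda_0$ be given by (F3), and set $\Lambda:=\Lambda_0/5$. This lattice has covolume $5^{-d}$ and minimum distance at least $\sqrt d/25$. Its dual $5\Lambda_0$ has minimum distance at least $\sqrt d$. By a packing argument, the dual has at most $(2k+3)^d$ points of norm less than $(k+1)\sqrt d$. Since $\sum_{k\ge1}(2k+3)^de^{-\pi^2k^2d}\le1/100$, Lemma 3 applies to $\Lambda$ with $\varepsilon=1/100$.

**Proposition 5.** *Let $p$ be any positive, bounded, $\Lambda$-periodic function. For every $\alpha\in(0,2)$, the density $\pi\propto\gamma p$ satisfies an FPI with constant $300/(2-\alpha)$.*

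**Proof.** Fix $T\ge1$ and let $\mu:=\pi*\gamma_T$. Lemma 3 gives $\gamma_{1+T}/2\le\mu\le2\gamma_{1+T}$. We use the Holley–Stroock comparison, which also applies to non-local forms (Dupuis et al., 2025). Since $\gamma_{1+T}$ has Poincaré constant $1+T$, Lemma 2(b) yields

$$
\operatorname{Var}_\mu(f)\le2\operatorname{Var}_{\gamma_{1+T}}(f)\le6D_T^{\gamma_{1+T}}(f)\le12D^\mu_T(f).
$$

Let $X\sim\pi$, $Y:=X+\sqrt T\,G$ and $Y':=Y+\sqrt T\,G'$. Comparing both $f(Y)$ and $f(Y')$ with $f(X)$ shows that

$$
D_T^\mu(f)=\mathbb E(f(Y')-f(Y))^2\le2D^\pi_T(f)+2D^\pi_{2T}(f).
$$

Therefore,

$$
\operatorname{Var}_\pi(f)\le2D^\pi_T(f)+2\operatorname{Var}_\mu(f)\le50\big(D^\pi_T(f)+D^\pi_{2T}(f)\big).
$$

We integrate over $T\ge1$ against $\rho$. By scaling, $\int D_{2T}^\pi(f)\rho(\mathrm dT)=2^{\alpha/2}\mathcal E_\pi(f)$, so $\rho(1,\infty)\operatorname{Var}_\pi(f)\le150\,\mathcal E_\pi(f)$. Finally, $\rho(1,\infty)\ge(2-\alpha)/2$ by (3). ∎

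The constant does not depend on $p$. We can therefore hide most of the mass in an exponentially small part of each lattice cell at no cost in the FPI.

**Theorem 6.** *Let $M\ge5$ and $(2-\alpha)\kappa\ge K$, and set $t:=((2-\alpha)\kappa/300)^{1/\alpha}$. Then*

$$
Q^\star\ge\Big(\frac{c\,t}{\sqrt{\log t}}\Big)^d\ge2^d.
$$

*This holds even if $\mu_0$ is a Gaussian distribution known to the algorithm.*

**Proof.** Fix $\ell\ge2$ and $P\in[1,8^d]$. Let $r:=\sqrt d/(50\ell)$ and

$$
\phi(x):=\sum_{z\in\Lambda}\big(1-\|x-z\|^2/r^2\big)_+^2 .
$$

The summands have disjoint supports, so $\phi$ is $(8/r^2)$-smooth. By continuity, we can choose $h\ge0$ such that $e^{h\phi}$ has mean $P$ over a fundamental domain.

We have $\phi\ge1/2$ on the ball of radius $r/2$. This ball contains a cube of side $1/(50\ell)$, so it fills at least a fraction $(10\ell)^{-d}$ of a cell. Thus $e^{h/2}(10\ell)^{-d}\le8^d$, that is, $h\le2d\log(80\ell)$.

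For $\theta$ uniform on a fundamental domain, define

$$
V_\theta(x):=\tfrac12\|x\|^2-h\,\phi(x-\theta),\qquad\pi_\theta\propto e^{-V_\theta}.\tag{5}
$$

This potential is $L$-smooth with $L:=1+8h/r^2\le K_1\ell^2\log\ell$, for a universal $K_1\ge1$. We choose $\ell:=t/\sqrt{K_1\log t}$, which is at least $4$ when $K$ is large. Then $L\le t^2$, and Proposition 5 bounds the condition number by $300\,t^\alpha/(2-\alpha)=\kappa$.

Let $A_\theta$ be the union of the closed balls of radius $r$ centered on $\theta+\Lambda$. Outside this set, $V_\theta(x)=\|x\|^2/2$. The open balls of radius $\ell r$ with the same centers are disjoint, so $\mathbb P(x\in A_\theta)\le\ell^{-d}$ for every $x$.

Now take $P=4$. By Lemma 3, $Z_\theta:=\int\gamma(x)e^{h\phi(x-\theta)}\mathrm dx$ lies in $[3.96,4.04]$. Hence $\gamma\le5\pi_\theta$ and $\pi_\theta(A_\theta)\ge1-1/Z_\theta\ge0.74$.

Let $\mu_0=\gamma$ and $Q+1\le\ell^d/8$. By Lemma 4, there is a $\theta$ for which the output lies in $A_\theta$ with probability at most $1/8$. The error then exceeds $1/2$. After rescaling, we obtain $Q^\star>\ell^d/8-1\ge(\ell/2)^d$. ∎

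For each fixed $\alpha<2$, sampling is thus exponentially hard at a constant condition number. At $\alpha=2$, the same problem has polynomial complexity.

### 3.3 Hardness of the restricted stable oracle

The Gaussian oracle becomes easy once the step size is below $1/L$. For stable noise, even an exponentially small step size does not help.

**Theorem 7.** *There is a universal $L_0$ with the following property. Let $\alpha\in(0,2)$, $y\in\mathbb R^d$ and $\eta\,\alpha(2-\alpha)\ge2^{-d}$. Suppose that an algorithm samples $\mathrm O_\eta(\cdot\mid y)$ to total variation error $1/2$ for every $L_0$-smooth target with FPI constant $300/(2-\alpha)$. Then it makes at least $2^{d-4}$ queries in the worst case.*

**Proof.** Deferred to Appendix B.1. ∎

The reason is that a jump of variance of order one has probability of order $\eta\,\alpha(2-\alpha)$ for small $\eta$. The posterior explains $y$ by such a jump as soon as the hidden set carries enough mass.

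## 4 Matching Upper Bounds

### 4.1 The capped stable proximal sampler

Proposition 5 uses only jumps of variance at least one, whose total rate is of order $2-\alpha$. Our algorithm caps the large jumps and pays for their rate in its error. Define

$$
\Delta:=\frac{100\,(2-\alpha)\,\kappa M}{\delta},\qquad\tau:=\tfrac12\max\{1,\Delta\}^{2/\alpha},\qquad T:=\min\{S_{1/10},\tau\},
$$

and let $k$ be the density of $\sqrt T\,G$. From a point $X$, the chain stays put with probability $1/2$. Otherwise, it draws $Y:=X+\sqrt T\,G$ with a fresh pair $(T,G)$, and moves to a sample from

$$
\mathrm O^{\rm cap}(\mathrm dx\mid Y)\propto\pi(x)\,k(Y-x)\,\mathrm dx.\tag{6}
$$

**Theorem 8.** *Let $\alpha\in(0,2)$ and $d\ge1$. The capped sampler can be implemented so as to give the following bounds.*

*(i) If $\Delta\le1$, then $Q^\star\le\kappa^2\operatorname{poly}(d,\log(\kappa M/\delta))$, with a universal polynomial.*

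*(ii) If $\Delta>1$, then $Q^\star\le(\kappa M/\delta)^K\,(K\Delta^{1/\alpha})^d$.*

**Proof.** Deferred to Appendix B.2. ∎

Taking logarithms in Theorems 6 and 8 gives the announced characterization.

**Corollary 9.** *Fix $M\ge5$ and $\delta\in(0,1/2]$, and let $\chi:=(2-\alpha)\kappa$. If $\chi\le\delta/(100M)$, then $Q^\star\le\operatorname{poly}(d,\kappa)$. If $\chi\ge K$ and $d\ge d_0$, then $Q^\star\ge2^d$ and*

$$
\log Q^\star=\frac d\alpha\big(\log\chi+O(\log\log\chi)\big)+O(\log\kappa),
$$

*where the implied constants depend only on $M$ and $\delta$.*

In the worst case, an FPI therefore yields polynomial complexity only when $2-\alpha=O(1/\kappa)$.

### 4.2 Dependence on warmness and accuracy

Under a Poincaré inequality, $M$ and $\delta$ enter the complexity only logarithmically. The condition $\Delta\le1$ is instead linear in $M/\delta$. The next theorem shows that this is necessary.

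**Theorem 10.** *Assume that $\min\{\alpha,2-\alpha\}\ge e^{-d/2}$, $M\ge K$ and $\kappa\ge K\log d$. If $\Delta\ge K\log d$, then $Q^\star\ge e^{d/9}$. This holds even for targets whose density is proportional to $\|x\|^{-d-\alpha}$ outside a ball.*

**Proof.** Deferred to Appendix B.3. ∎

For example, from a cold start with $M=e^d$ and $\kappa=O(\log d)$, sampling is still exponentially hard at $\alpha=2-e^{-d/2}$.

## 5 Conclusion

We determined the query complexity of sampling under a fractional Poincaré inequality. For fixed warmness and accuracy, it is governed by $(2-\alpha)\kappa$, and it changes from polynomial to exponential when this quantity is of constant order. In particular, the stable proximal sampler cannot be implemented efficiently under smoothness and an FPI alone.

**Limitations & future works.** We count only queries, and our lower bounds are worst-case statements. Structured heavy-tailed families may still admit efficient stable oracles. Theorem 10 requires $\kappa\gtrsim\log d$, loses a factor $\log d$ in the threshold, and uses the fact that the algorithm receives a single draw from $\mu_0$. We do not know whether these restrictions can be removed. We also did not optimize the polynomial in Theorem 8(i).

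## Appendix

**Organization of the appendix.** Appendix A proves the lemmas of Section 3.1 and two estimates on the subordinator. Appendix B proves Theorems 7, 8 and 10.

## A Technical Lemmas

**Proof of Lemma 2.** (a) Let $(P_s)$ be the semigroup of $L^\alpha$, and set $\Gamma g(x):=\int(g(x+z)-g(x))^2\nu(\mathrm dz)$. For $s>0$, we have $P_s\varphi\in\mathcal C^\infty_b$. Let $g:=P_\eta\varphi$. The usual semigroup interpolation (Bakry et al., 2014) gives, for $0<s<\eta$,

$$
\partial_sP_s\big[(P_{\eta-s}\varphi)^2\big]=P_s\Gamma(P_{\eta-s}\varphi)\ge\Gamma g .
$$

The inequality is Jensen's, since $P_s$ commutes with translations. We integrate in $s$ and use $P_s[(P_{\eta-s}\varphi)^2]\le P_\eta(\varphi^2)$. This gives $\operatorname{Var}\varphi(x+L^\alpha_\eta)\ge\eta\,\Gamma g(x)$. Conditioning on $X$ and applying (1) to $g$,

$$
\mathbb E\big(f(X)-\varphi(X+L^\alpha_\eta)\big)^2\ge\operatorname{Var}_\pi(f-g)+\frac\eta C\operatorname{Var}_\pi(g)\ge\frac{\operatorname{Var}_\pi(f)}{1+C/\eta}.
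$$

The last step uses the triangle and Cauchy–Schwarz inequalities.

(b) The first claim follows from the same proof with Brownian motion, $\Gamma g=\|\nabla g\|^2$ and $\varphi=f$. For $C_P\ge1$, we have $T/(C_P+T)\ge(1-e^{-T})/(2C_P)$. Integrating against $\rho$ and using (3) and (4) gives the second claim. ∎

**Proof of Lemma 3.** By Poisson summation, the density of $\mathcal N(y,vI)$ modulo $\Lambda$, relative to the uniform law, differs from $1$ by at most $\sum_{\xi\in\Lambda^*\setminus\{0\}}\exp(-2\pi^2v\|\xi\|^2)$. Hence $|\mathbb E\,p(y+\sqrt v\,G)-P|\le\varepsilon P$ for all $y$ and $v\ge1/2$. Taking $y=0$ and $v=1$ gives the first claim. The second follows from the identity

$$
((\gamma p)*\gamma_T)(y)=\gamma_{1+T}(y)\;\mathbb E\,p\Big(\frac y{1+T}+\sqrt{\frac T{1+T}}\;G\Big).\qquad∎
$$

**Proof of Lemma 4.** Run the algorithm on $V_\varnothing$ with the same input and randomness. Its $Q$ queries and its output are independent of $\theta$, so they all avoid $A_\theta$ with probability at least $1-(Q+1)\varepsilon$. On this event, the two runs coincide. ∎

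**Lemma 11.** *(a) For $\tau\ge1/2$, we have $\mathbb P(S_{1/10}>\tau)\le(2-\alpha)\tau^{-\alpha/2}$.*

*(b) For $\eta>0$, we have $\mathbb P(1<S_\eta\le3)\ge\frac16\eta\,\alpha(2-\alpha)\,\mathbb P(S_\eta\le1)$.*

**Proof.** (a) Direct integration gives

$$
\rho(2\tau,\infty)=c_\alpha\tau^{-\alpha/2},\qquad\int_0^{2\tau}T\,\mathrm d\rho=\frac{2\alpha c_\alpha}{2-\alpha}\tau^{1-\alpha/2}\le5\tau,\qquad\int_0^{2\tau}T^2\,\mathrm d\rho\le4c_\alpha\tau^{2-\alpha/2}.
$$

A jump larger than $2\tau$ occurs before time $1/10$ with probability at most $0.1\,c_\alpha\tau^{-\alpha/2}$. The sum of the other jumps has mean at most $\tau/2$. By Chebyshev's inequality, it exceeds $\tau$ with probability at most $1.6\,c_\alpha\tau^{-\alpha/2}$. We conclude with $1.7c_\alpha\le2-\alpha$.

(b) Let $S'$ be the sum of the jumps of size at most $1$, which is independent of the larger jumps. The event $\{S_\eta\le1\}$ means that $S'\le1$ and there is no larger jump. Consider instead the event that $S'\le1$ and there is exactly one larger jump, with size in $(1,2]$. It has probability $\eta\,\rho((1,2])\,\mathbb P(S_\eta\le1)$, and it implies $1<S_\eta\le3$. Finally, $\rho((1,2])=c_\alpha(2^{\alpha/2}-1)\ge\alpha(2-\alpha)/6$. ∎

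## B Omitted Proofs of the Main Results

### B.1 Omitted proof of Section 3.3

**Proof of Theorem 7.** We use the targets (5) with $\ell=2$ and $P=8^d$. They are $L_0$-smooth for a universal $L_0$, and Proposition 5 gives the FPI. Write $p:=e^{h\phi(\cdot-\theta)}$ and $S:=S_\eta$. Since $p=1$ outside $A_\theta$, Lemma 3 gives

$$
\mathrm O_\eta(A_\theta^c\mid y)\le\frac{(\gamma*k_\eta)(y)}{((\gamma p)*k_\eta)(y)}\le\frac2P\cdot\frac{\mathbb E[\gamma_{1+S}(y)]}{\mathbb E[\gamma_{1+S}(y)\mathbf 1_{S>1}]}.
$$

For $1\le v\le v'\le4$, we have $\gamma_v\le2^d\gamma_{v'}$ pointwise. By Lemma 11(b) and the assumption on $\eta$,

$$
\mathbb E[\gamma_{1+S}(y)\mathbf 1_{S\le1}]\le6\cdot4^d\;\mathbb E[\gamma_{1+S}(y)\mathbf 1_{1<S\le3}].
$$

Thus $\mathrm O_\eta(A_\theta^c\mid y)\le2\cdot8^{-d}(1+6\cdot4^d)\le1/4$ for every $\theta$. If $Q<2^{d-4}$, Lemma 4 provides a $\theta$ for which the output lies in $A_\theta$ with probability at most $1/8$. The error is then at least $5/8$. ∎

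### B.2 Omitted proof of Section 4.1

**Proof of Theorem 8.**

**Step 1: the ideal chain.** We prove a Poincaré inequality with an additive defect, in the spirit of weak Poincaré inequalities (Röckner and Wang, 2001). Let $X\sim\pi$ and $Y:=X+\sqrt T\,G$. For a set $B$ with $\pi(B)\le1/2$, let $\varphi(y):=\mathrm O^{\rm cap}(B\mid y)$. The stationary flow of the non-lazy chain out of $B$ is

$$
\mathcal F(B)=\mathbb E\big[\varphi(Y)(1-\varphi(Y))\big]=\mathbb E\big(\mathbf 1_B(X)-\varphi(Y)\big)^2.
$$

The points $Y$ and $X+\sqrt{S_{1/10}}\,G$ coincide unless $S_{1/10}>\tau$. Lemma 2(a) and Lemma 11(a) therefore give

$$
\tfrac12\pi(B)\le\operatorname{Var}_\pi(\mathbf 1_B)\le11\kappa\big(\mathcal F(B)+(2-\alpha)\tau^{-\alpha/2}\big)\le11\kappa\,\mathcal F(B)+\frac\delta{4M},
$$

where we used $\tau^{-\alpha/2}\le2/\Delta$. Hence (F1) applies to the lazy chain with $s=\delta/(2M)$ and $\Phi=1/(44\kappa)$. After $N:=\lceil4000\kappa^2\log(4M/\delta)\rceil$ steps, the error is at most $3\delta/4$.

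Set $\zeta:=\delta/(40N)$ and $R^2:=4(d+\log(M/\zeta))$. By a step-by-step coupling, it suffices to implement (6) with error at most $10\zeta$, on average over the input $Y$ of each step of the ideal chain. All iterates of that chain are $M$-warm. We will also use that $\mathbb Ee^{\|G\|^2/4}=2^{d/2}$, so $\mathbb P(\|G\|>R)\le\zeta/M$.

**Step 2: implementation when $\Delta>1$.** At stationarity, $\|X-Y\|\le\sqrt\tau\|G\|$. Restricting (6) to the ball of radius $\sqrt\tau R$ around $Y$ thus costs at most $\zeta$ on average.

We now use a piecewise envelope, in the spirit of He and Zhang (2025). Cover this ball by balls of radius $\sqrt d$. The number needed is at most

$$
\big(1+2R\sqrt{\tau/d}\,\big)^d\le(6\sqrt\tau)^d\Big(1+\frac{\log(M/\zeta)}d\Big)^{d/2}\le(6\sqrt\tau)^d\sqrt{M/\zeta}.
$$

By smoothness, querying their centers yields a piecewise affine function $\underline V$ with $0\le V-\underline V\le d$ on the ball. We propose from the density proportional to $e^{-\underline V(x)}k(Y-x)$ on the ball, which needs no query. We accept with probability $e^{\underline V-V}\ge e^{-d}$. After $\lceil e^d\log(1/\zeta)\rceil$ trials, the failure probability is at most $\zeta$. Since $\sqrt\tau\le\Delta^{1/\alpha}$, summing over the $N$ steps proves (ii).

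**Step 3: implementation when $\Delta\le1$.** Here $\tau=1/2$.

*Localization.* We first recall why the score is sub-Gaussian (see Negrea, 2022). Integrating the inequality $e^{-V(x)+\langle\lambda,\nabla V(x)\rangle}\le e^{-V(x-\lambda)+\|\lambda\|^2/2}$ gives $\mathbb E_\pi e^{\langle\lambda,\nabla V\rangle}\le e^{\|\lambda\|^2/2}$. Averaging over $\lambda=G/\sqrt2$ gives $\mathbb E_\pi e^{\|\nabla V\|^2/4}\le2^{d/2}$. Since $\|\nabla V(Y)\|\le\|\nabla V(X)\|+\|G\|$, the input $y$ satisfies $\|\nabla V(y)\|\le2R$, except with probability $2\zeta$. We abort if it does not.

Let $\mathsf P$ be the law of $\sqrt T$. A sample from (6) is $y+\sigma z$, where $(\sigma,z)$ has law proportional to

$$
e^{-U_\sigma(z)}\,\mathrm dz\,\mathsf P(\mathrm d\sigma),\qquad U_\sigma(z):=\tfrac12\|z\|^2+V(y+\sigma z)-V(y).
$$

As $\sigma^2\le1/2$, the function $U_\sigma$ is $\frac12$-strongly convex and $\frac32$-smooth. Its minimizer $z_\sigma$ has norm at most $3R$. Strong log-concavity gives $\mathbb P(\|z-z_\sigma\|>\sqrt{2d}+R\mid\sigma)\le e^{-R^2/4}\le\zeta$. At a cost $\zeta$, we may therefore restrict $z$ to $\mathcal B:=\{\|z\|\le5R\}$.

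Let $q_\sigma\propto e^{-U_\sigma}\mathbf 1_{\mathcal B}$ and $Z_\sigma:=\int_{\mathcal B}e^{-U_\sigma}\big/\int_{\mathcal B}e^{-U_0}$. We must draw $\sigma$ from the law proportional to $Z_\sigma\mathsf P(\mathrm d\sigma)$, and then draw $z\sim q_\sigma$. On $\mathcal B$, we have $|\partial_\sigma U_\sigma|\le J:=35R^2$, so $\log Z_\sigma$ is $J$-Lipschitz. Assume for now that each $q_\sigma$ can be sampled exactly.

*Estimating $Z_\sigma$.* We use the product estimator of annealed importance sampling (Neal, 2001). Let $a:=\lceil\log(J/\zeta)\rceil+3$, $n:=\lceil J^2a^2\rceil$ and $\sigma_j:=j\sigma/n$. With independent $z_j\sim q_{\sigma_j}$, set

$$
W_\sigma:=\prod_{j=0}^{n-1}\exp\big(U_{\sigma_j}(z_j)-U_{\sigma_{j+1}}(z_j)\big).
$$

Then $\mathbb EW_\sigma=Z_\sigma$, and the logarithm of each factor lies in $[-J/n,J/n]$. Hoeffding's lemma gives $0\le\log Z_\sigma-\mathbb E\log W_\sigma\le J^2/(2n)$, and then

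$$
\mathbb E(W_\sigma/Z_\sigma)^{\pm a}\le e^{(a^2+a)J^2/(2n)}\le e.
$$

By Markov's inequality,

$$
\mathbb P\big(|\log(W_\sigma/Z_\sigma)|>1\big)\le\zeta/J,\qquad\mathbb E\big[W_\sigma\mathbf 1_{W_\sigma>eZ_\sigma}\big]\le\zeta Z_\sigma.\tag{7}
$$

*Drawing $\sigma$.* Split $(0,1/\sqrt2]$ into at most $J$ intervals of length at most $1/J$, and compute one estimate in each interval. Except with probability $\zeta$, this gives a step function $\widehat Z$ with $e^{-2}\le\widehat Z_\sigma/Z_\sigma\le e^2$ for all $\sigma$.

Next, propose $\sigma$ from the law proportional to $\widehat Z_\sigma\mathsf P(\mathrm d\sigma)$. Draw a fresh $W_\sigma$, and accept with probability $\min\{1,W_\sigma/(e^3\widehat Z_\sigma)\}$. By (7),

$$
(1-\zeta)Z_\sigma\le\mathbb E\min\{W_\sigma,e^3\widehat Z_\sigma\}\le Z_\sigma.
$$

The accepted value thus has the required law up to error $\zeta$. Each trial succeeds with probability at least $e^{-5}/2$, so $O(\log(1/\zeta))$ trials suffice, except with probability $\zeta$.

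*Drawing from $q_\sigma$.* The procedure uses $\operatorname{poly}(R)$ such draws. The law $\mathcal N(0,I_d/2)$ is $e^{O(R^2)}$-warm for $e^{-U_\sigma}$, and $\mathcal B$ has mass at least $1/2$. By (F2) and rejection of the points outside $\mathcal B$, all draws can be made with total error $\zeta$ and $\operatorname{poly}(R)$ queries.

The errors add up to at most $7\zeta$, and the total cost is $N\operatorname{poly}(R)$. This proves (i). ∎

### B.3 Omitted proof of Section 4.2

In Proposition 5, the hidden bumps communicate only through large jumps, which costs a factor $1/(2-\alpha)$. To avoid this cost, we now hide a distribution that satisfies a classical Poincaré inequality, and we surround it by a heavy-tailed trap of small mass. The secret is stored in phases that Gaussian noise erases. Gupta et al. (2024) used a related device for posterior sampling.

**Proof of Theorem 10.**

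**Step 1: the hidden component.** Let $\omega^2:=8\log d$. For $u$ uniform on $\{\pm1\}^d$, define

$$
F_u(x):=\sum_{i=1}^du_i\sin(\omega x_i),\qquad H_u:=z_0^{-d}\,\gamma\,e^{20F_u},\qquad A_u:=\{F_u\ge d/2\},
$$

where $z_0:=\mathbb Ee^{20\sin(\omega G_1)}$. By Hoeffding's inequality, $\mathbb P(x\in A_u)\le e^{-d/8}$ for every $x$.

We apply Lemma 3 to each coordinate, with the lattice $(2\pi/\omega)\mathbb Z$ and $\varepsilon=3/d^2$. The inequality $\cos s\ge1-s^2/2$ shows that the mean of $e^{20\sin}$ over a period is at least $e^{17.58}$. For large $d$, we obtain

$$
z_0\ge e^{17.5},\qquad H_u*\gamma_T\ge\tfrac12\gamma_{1+T}\quad\text{for all }T\ge1.\tag{8}
$$

By bounded perturbation and tensorization (Bakry et al., 2014), $H_u$ has Poincaré constant at most $e^{40}$. Lemma 2(b) then gives $\operatorname{Var}_{H_u}(f)\lesssim\mathcal E_{H_u}(f)$.

**Step 2: the trap.** Define

$$
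b(x):=\frac\alpha{\sqrt d}\max_{v\ge100}v^{-\alpha/2}\gamma_v(x).
$$

The maximum is attained at $v_*:=\max\{100,\|x\|^2/(d+\alpha)\}$. Hence $\nabla\log b=-x/v_*$, which is $\frac1{100}$-Lipschitz. Moreover, $b\propto\|x\|^{-d-\alpha}$ on $\{\|x\|^2\ge100(d+\alpha)\}$. In polar coordinates, the mass of this region is

$$
2\cdot100^{-\alpha/2}\,\frac{((d+\alpha)/2)^{d/2}e^{-(d+\alpha)/2}}{\sqrt d\;\Gamma(d/2)},
$$

so $\int b\gtrsim1$ by Stirling's formula.

For $v=v_*/\beta$ with $1\le\beta\le1+d^{-1/2}$, the bound $\|x\|^2\le(d+2)v_*$ gives

$$
\log(\gamma_v/\gamma_{v_*})(x)\ge\tfrac d2\log\beta-\tfrac{d+2}2(\beta-1)\ge-\tfrac54 .
$$

Integrating over these values of $v$, we obtain

$$
b\le7\alpha\int_{50}^\infty v^{-1-\alpha/2}\gamma_v\,\mathrm dv,\qquad\text{and hence}\qquad\int b\le14.\tag{9}
$$

**Step 3: the target.** Let $m:=c_1\min\{1,(2-\alpha)\kappa/\log d\}$, where $c_1\le1/56$ is a small universal constant. Let $w:=d/4$. Define $\Psi(s)$ to be $0$ for $s\le-w$, $(s+w)^2/(4w)$ for $|s|\le w$, and $s$ for $s\ge w$. We set

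$$
g_u:=\log\frac{H_u}{mb},\qquad q_u:=mb\,e^{\Psi(g_u)},\qquad V_u:=-\log q_u,\qquad\pi_u\propto q_u.
$$

Then $q_u\ge\max\{H_u,mb\}$, with equality wherever $|g_u|\ge w$.

The assumptions give $m\ge c_1e^{-d/2}$ and $\alpha\ge e^{-d/2}$, so $mb\ge e^{-2d}\gamma_{100}$ for large $d$. Together with (8), this yields

$$
g_u(x)\le20F_u(x)-13.19\,d-0.495\|x\|^2.
$$

Consequently, $g_u<-w$ outside $A_u$, and also wherever $\|x\|^2\ge15d$. In both regions $q_u=mb$, which does not depend on $u$. In particular, $\pi_u$ has the announced tail.

Almost everywhere, the Hessian of $\log q_u$ is a convex combination of those of $\log b$ and $\log H_u$, plus the term $\Psi''(g_u)\nabla g_u\nabla g_u^\top$. This term vanishes unless $|g_u|\le w$. In that case, $\|x\|^2\le15d$, so $\|\nabla g_u\|\le(4+20\omega)\sqrt d$, while $\Psi''\le2/d$. Thus $V_u$ is $L$-smooth with $L\lesssim\log d$.

**Step 4: the FPI.** For $\|x\|^2\le15d$ and $v\in[10,20]$,

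$$
\frac1d\log\frac{\gamma_v(x)}{\gamma_{100}(x)}\ge\frac12\log\frac{100}v-\frac{15}2\Big(\frac1v-\frac1{100}\Big)\ge0.47.
$$

Indeed, the middle expression is concave in $1/v$, so it suffices to check the endpoints. On $\{|g_u|\le w\}$, we deduce that $q_u\le m\alpha\,\gamma_{100}\,e^w\le m\alpha\,\gamma_v$ for all $v\in[10,20]$. Elsewhere, $q_u-H_u\le mb$. Combining this with (8) and (9),

$$
0\le q_u-H_u\lesssim m\alpha\int_{10}^\infty v^{-1-\alpha/2}\gamma_v\,\mathrm dv\lesssim\frac m{2-\alpha}\int_1^\infty H_u*\gamma_T\;\rho(\mathrm dT).\tag{10}
$$

In particular, $1\le\int q_u\lesssim1$.

Let $\bar f:=\int f\,\mathrm dH_u$. For every $T$,

$$
\int(f-\bar f)^2\,\mathrm d(H_u*\gamma_T)\le2D_T^{H_u}(f)+2\operatorname{Var}_{H_u}(f).
$$

Using (10), the bound $\rho(1,\infty)\lesssim2-\alpha$ and Step 1, we get

$$
\int(f-\bar f)^2q_u\lesssim\operatorname{Var}_{H_u}(f)+\frac m{2-\alpha}\,\mathcal E_{H_u}(f)\lesssim\Big(1+\frac m{2-\alpha}\Big)\mathcal E_{q_u}(f),
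$$

where the last step uses $H_u\le q_u$. Dividing by $\int q_u$ gives an FPI for $\pi_u$. Its condition number is $\lesssim(1+m/(2-\alpha))\log d\le\log d+c_1\kappa$. It is therefore at most $\kappa$ when $c_1$ is small and $K$ is large.

**Step 5: the lower bound.** Let $\bar b:=b/\int b$. Steps 2 and 4 show that $\pi_u\ge2c_2m\,\bar b$ for a universal $c_2>0$. Define

$$
\lambda:=\min\{1,c_2Mm\},\qquad\mu_0:=\lambda\bar b+(1-\lambda)\pi_u.
$$

Then $\mu_0\le(M/2+1)\pi_u\le M\pi_u$. For $K$ large, we also have $\pi_u(A_u^c)\le14m\le\lambda/4$.

Consider an algorithm with $Q\le e^{d/9}$ queries. With probability $\lambda$, its input is drawn from $\bar b$, independently of $u$. Conditionally on this event, Lemma 4 shows that the output lies in $A_u$ with probability at most $(Q+1)e^{-d/8}\le1/8$. For some $u$, the output therefore misses $A_u$ with probability at least $7\lambda/8$, and the error is at least $5\lambda/8$.

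Finally, $c_1c_2M\ge1$ for $K$ large, so

$$
\lambda=\min\Big\{1,\;\frac{c_1c_2\,\delta\,\Delta}{100\log d}\Big\}.
$$

Since $\delta\le1/2$ and $\Delta\ge K\log d$, we have $5\lambda/8>\delta$ for $K$ large. This completes the proof. ∎
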